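# The Dimension of Optimal Recommendations under Inconsistent Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences contain cycles, a best item may not exist. Its role is taken by a lottery, the *von Neumann winner*, and we ask how many items this lottery uses. We study preferences on a $d$-dimensional domain which add a Gaussian process utility of smoothness $\nu$ to an arbitrary skew-symmetric function of smoothness $r$, and we find a phase transition at $\nu=r$. For $\nu>r$, the winner can live on a fractal despite the random utility, and the supremum of the possible dimensions is exactly $\min\{d,2(\nu-r)\}$. For a continuous rock-paper-scissors relation on the circle with $r\le1$, the dimension is almost surely $\min\{1,\nu-r\}$. For $\nu<r$, the winner uses finitely many items, and we determine the optimal growth exponent of their number.

## 1 Introduction

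Preferences are usually learned in order to make a choice: a product to recommend, a design to build or a ranker to deploy. In a *preferential Gaussian process* (PGP; Chu and Ghahramani, 2005), this choice is the maximiser of a latent utility. Chau, González and Sejdinovic (2022) gave evidence that real comparisons often admit no such utility. They proposed *generalised preferential Gaussian processes* (GPGP), which allow cycles, and named recommendation and Bayesian optimisation as intended applications.

Both applications need something to optimise towards. Once cycles are allowed, the natural target is a lottery which no item beats on average. Such a lottery could be a short list, a density or something in between, and this decides whether an optimal recommendation can be written down as a list at all. We show that its size is governed by the difference between the smoothness of the utility and the smoothness of the inconsistencies.

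Our contributions are the following.

1. For a utility of smoothness $\nu$ and inconsistencies of smoothness $r\le\nu$, the support of the winner almost surely has dimension at most $\min\{d,2(\nu-r)\}$. This is sharp for all $d$, $r$ and $\nu$ (Theorem 1). In particular, Cantor-like optimal strategies can survive random perturbation.
2. If the inconsistencies are rough only between similar items, the bound improves to $\nu-r$. For a continuous rock-paper-scissors relation we prove a matching almost sure lower bound (Theorem 2).
3. If $\nu<r$, the winner uses $O\big((1+L/\sigma)^{2d/(d+2(r-\nu))}\big)$ items, where $L/\sigma$ is the strength of the inconsistencies relative to the utility. The bound does not depend on the number of available items, and the exponent is optimal (Theorem 3).

Section 2 sets out the problem and reviews related work. Section 3 states the results, Section 4 applies them to specific models, and Section 5 concludes. The theorems are proved in the Appendix.

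## 2 Background

A preference on a compact space $\mathcal X$ is a continuous function $g$ with $g(x,y)=-g(y,x)$, where $g(x,y)>0$ means that $x$ tends to win a duel against $y$. PGP takes $g(x,y)=f(x)-f(y)$ for a Gaussian process (GP) $f$ with kernel $k$. GPGP gives $g$ a GP prior with kernel
$$k_E\big((x,y),(x',y')\big)=k(x,x')k(y,y')-k(x,y')k(y,x').$$

Write $\mu(\phi)=\int\phi\,d\mu$ and $g(x,\mu)=\int g(x,y)\,\mu(dy)$. A probability measure $\mu$ is a *von Neumann winner*, or simply a *winner*, if
$$g(x,\mu)\le0\qquad\text{for all }x\in\mathcal X.$$
Winners are the optimal strategies of the symmetric zero-sum game with payoff $g$, so they exist (Glicksberg, 1952). They appear in social choice as maximal lotteries (Fishburn, 1984) and were brought to duelling bandits by Dudík et al. (2015). A winner with a single atom is a weak Condorcet winner. For PGP, under mild conditions, the winner is almost surely a single item (Kim and Pollard, 1990).

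For a fixed game, little can be said in general. Finite-rank games have finitely supported solutions (Dresher, Karlin and Shapley, 1950; Stein, Ozdaglar and Parrilo, 2008). On the other hand, Gross found a rational payoff solved only by the Cantor distribution (see Karlin, 1959). Convergence guarantees for particle methods take finite support as an assumption (Wang and Chizat, 2022). *Approximate* solutions with small support always exist (Althöfer, 1994; Lipton and Young, 1994), but they do not describe the exact solution.

Work on random games has concentrated on matrices. For random symmetric games with suitable sign symmetries, the winner uses about half of the actions (Fisher and Reeves, 1995; Brandl, 2017). Jonasson (2004) and Zhou (2026) study supports for matrices with independent entries. These models have no covariates, and hence no notion of smoothness.

The closest dimension results that we know of come from another area. The points at which integrated fractional Brownian motion with Hurst index $H$ touches its convex hull form a set of dimension $H$ (Sinai, 1992; Molchan, 2017). So do the record times of fractional Brownian motion (Benigni et al., 2018). Those results concern particular one-dimensional problems with an explicit solution. Our upper bounds hold in every dimension and for arbitrary interactions, where no formula for the winner is available.

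We borrow three techniques. The nets in Appendix B use Maurey's sampling argument (Pisier, 1981). The basis in Appendix C is of the type introduced by Alpert (1993) and developed on fractals by Jonsson (1998). The change of variables in Appendix E is in the spirit of Tsirelson's (1982) geometric study of Gaussian likelihood maximisation.

## 3 Methodology

### 3.1 A utility with inconsistencies

Items lie in a non-empty closed subset $\mathcal X$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Definition 1 ($\nu$-smooth GP).** Let $\nu>0$. A centred GP on $\mathbb T^d$ is *$\nu$-smooth* if its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm.

The periodic Matérn process of smoothness $\nu$ is an example. The usual Matérn process $f$ on a compact subset of $\mathbb R^d$ is also covered. To see this, rescale the set into the open unit cube and extend $f$ as $\chi f+(1-\chi)f'$, with $\chi$ a smooth cut-off and $f'$ an independent periodic Matérn process.

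Fix a sufficiently regular periodised Daubechies wavelet basis $(\psi_I)$, scaled to have supremum norm of order one. Let $|I|\ge0$ denote the level of $\psi_I$.

**Definition 2 (order).** A function $c$ on $\mathbb T^d\times\mathbb T^d$ has *order $r>0$* with constant $L$ if
$$c(x,y)=\sum_{I,I'}c_{II'}\psi_I(x)\psi_{I'}(y),\qquad |c_{II'}|\le L\,2^{-r(|I|+|I'|)/2}.$$

Every function in the Hölder class $C^r$ has order $r$, as one sees by using the vanishing moments of the finer of the two wavelets. The definition is weaker than $C^r$, since it only asks for mixed smoothness $r/2$ in each argument.

We study the preference
$$g(x,y)=c(x,y)+u(x)-u(y),\qquad u=h+\sigma f. \tag{1}$$
Here $c$ is a fixed continuous skew-symmetric function, $h$ is any fixed continuous function, $\sigma>0$, and $f$ is a $\nu$-smooth GP. Taking $c=0$ gives PGP. Since $g(\cdot,\mu)$ has $\mu$-mean zero,
$$\mu\text{ is a winner}\iff \operatorname{supp}\mu\subseteq\operatorname*{arg\,max}_{\mathcal X}\big(c(\cdot,\mu)+u\big). \tag{2}$$
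The winner is almost surely unique (Lemma 1). We denote its support by $S$ and put $N=|S|$. We write $\dim_H$ for Hausdorff dimension and $\overline{\dim}_B$ for upper box dimension, and recall that $\dim_H\le\overline{\dim}_B$.

### 3.2 The dimension of the winner

**Theorem 1 (sharp dimension bound).** *Let $\nu\ge r$ and $D^*=\min\{d,2(\nu-r)\}$.*

*(a) For every $\mathcal X$, $h$, $\sigma$ and every $c$ of order $r$, almost surely $\overline{\dim}_B S\le D^*$.*

*(b) Let $\mathcal X=\mathbb T^d$ and $0<D<D^*$. There are $c$ and $h$ of class $C^r$, a Cantor set $Y$ with $\dim_HY=D$, and a constant $C$ such that $\mathbb P(S=Y)\ge1-C\sigma$ for all $\sigma>0$.*

Part (a) says that, at resolution $\delta$, the winner uses at most $\delta^{-D^*-o(1)}$ distinguishable items. Its proof does not use skew-symmetry. It therefore bounds all symmetric equilibria of any symmetric two-player game with payoff $c(x,y)+u(x)$ simultaneously.

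The exponent has a simple intuitive explanation. Suppose the winner spreads evenly over $n$ cells of width $\delta$. By (2), it must cancel utility fluctuations of size $\delta^\nu$ in each cell. Rearranging the mass inside one cell changes payoffs by about $\delta^r/n$, and $n$ orthogonal contributions of this size add up to $\delta^r/\sqrt n$. Cancellation therefore requires $n\lesssim\delta^{-2(\nu-r)}$.

### 3.3 Local inconsistencies

Intransitivity often comes from treating small differences between items differently from large ones (Tversky, 1969). In that case $c$ is rough only near the diagonal.

**Definition 3 (local function).** A function $c$ is *local of order $r$* if $c=\sum_{j\ge0}c^{(j)}$, where for every multi-index $\beta$
$$|\partial_x^\beta c^{(j)}(x,y)|\le C_\beta\,2^{j(|\beta|-r)}\big(1+2^j|x-y|\big)^{-d-1}.$$

Our main example is the *continuous rock-paper-scissors relation*
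$$c_r(x,y)=\sum_{\omega\in\mathbb Z^d\setminus\{0\}}\frac{\omega_1}{|\omega|^{d+r+1}}\sin\big(2\pi\,\omega\cdot(x-y)\big). \tag{3}$$
A dyadic partition of frequencies and Poisson summation show that $c_r$ satisfies both Definitions 2 and 3. For $r<1$, it behaves near the diagonal like a positive multiple of $(x_1-y_1)|x-y|^{r-1}$. A small step along the first coordinate is then always an improvement, and enough such steps lead back to the start.

**Theorem 2 (exact dimension for local inconsistencies).**

*(a) If $c$ is local of order $r$, then almost surely $\overline{\dim}_BS\le(\nu-r)_+$.*

*(b) If $\mathcal X=\mathbb T^d$, $c=c_r$ and $h\in C^2$, then almost surely $\dim_HS\ge\min\{1,\nu-r,2-r\}$. When this number is positive, the winner has no atoms.*

In the setting of (b), the two bounds give
$$\dim_HS=\overline{\dim}_BS=\nu-r\qquad\text{whenever } r\le\nu\le\min\{2,r+1\},$$
for every $d$. On the circle, with $r\le1$, both dimensions equal $\min\{1,(\nu-r)_+\}$ for all $\nu>0$. These statements hold for every $\sigma$, so arbitrarily weak inconsistencies turn the best item into a lottery with this dimension.

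### 3.4 Finite winners

**Theorem 3 (number of items).** *Let $\nu<r$ and $\kappa=2d/(d+2(r-\nu))$.*

*(a) There is a constant $C$, independent of $\mathcal X,c,h,\sigma$ and $L$, such that for every $c$ of order $r$ with constant $L$,*
$$\mathbb P(N\ge J)\le2e^{-J}\qquad\text{for all }J\ge C(1+L/\sigma)^{\kappa}.$$

*(b) Let $0<\kappa'<\kappa$ and $h=0$. There are finite sets $\mathcal X_\sigma$ and skew-symmetric functions $c_\sigma$, bounded in $C^r$, for which $\mathbb P(N\ge\sigma^{-\kappa'})\to1$ as $\sigma\to0$.*

The proof of (a) shifts the utility by an amount that depends on the winner. Skew-symmetry makes this shift injective, and its Jacobian is exponentially large in $N$. Utilities with a large $N$ must therefore have small Gaussian measure.

## 4 Examples

### 4.1 Rock-paper-scissors on the circle

Take $d=r=1$, $h=0$ and $c=c_1$, which is a multiple of $\sum_{\omega\ge1}\omega^{-2}\sin(2\pi\omega(x-y))$. The three standard Matérn utilities lead to three different kinds of recommendation.

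| Utility | Support of the winner, almost surely |
|---|---|
| Matérn $1/2$ | finite, with $\mathbb EN=O(1+1/\sigma)$ |
| Matérn $3/2$ | dimension $1/2$, with no atoms |
| Matérn $5/2$ | dimension $1$, with no atoms |

### 4.2 Generalised preferential Gaussian processes

Let the base kernel $k$ be the covariance of a $\nu$-smooth GP. Constants belong to its RKHS, so $k'=k-\sigma^2$ is again such a covariance for small $\sigma>0$. Expanding $k_E$ shows that a GPGP sample has the form (1) with $h=0$, where $c\sim GP(0,k'_E)$ and $f\sim GP(0,k')$ are independent.

The coefficient $c_{II'}$ is Gaussian with variance at most $C4^{-\nu(|I|+|I'|)}$. Hence $c$ has every order $r<2\nu$, with a constant $L$ that has all moments. Conditioning on $c$ and applying Theorem 3 with $\nu<r<2\nu$ shows that $N$ has all moments. The same holds after finitely many duels, because the posterior has a bounded density with respect to the prior.

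So GPGP can approximate every continuous preference (Chau et al., 2022), yet with these base kernels it gives probability zero to the fractal winners of Theorems 1 and 2.

## 5 Conclusion and Discussion

We determined how large an optimal recommendation can be once rankability is dropped. If the utility is rougher than the inconsistencies, the winner is a finite list, and we know the worst-case growth exponent of its length. If the utility is smoother, the winner can be fractal, and we know the worst-case dimension. Methods that represent the optimum by finitely many items are therefore making an assumption about relative smoothness.

Three questions remain open. At $\nu=r$ the support has dimension zero, but we have not decided whether it is finite. For $c_r$, our bounds need not match when $\nu>\min\{2,r+1\}$. Finally, our results do not determine the winner for the data augmentation baseline of Chau et al. (2022) when it uses an isotropic Matérn kernel on the concatenated covariates.

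## Appendix

The letter $C$ denotes constants which may change from line to line.

### A Preliminaries

We use two standard properties of wavelets (Meyer, 1992).

* **(W1)** Level $n$ contains at most $C2^{dn}$ wavelets. Each is bounded by $C$ and is $C2^n$-Lipschitz. A dyadic cube of side $2^{-n}$ meets at most $C$ of their supports.
* **(W2)** $\|\sum b_I\psi_I\|^2_{H^{\nu+d/2}}\asymp\sum4^{\nu|I|}b_I^2$.

By (W2), the coefficients of $f$ at level $n$ have variance at most $C4^{-\nu n}$. Hence $\mathbb E\|f\|_{C^\alpha}<\infty$ for all $\alpha<\nu$.

If $\phi_1,\dots,\phi_M$ are linearly independent elements of the RKHS, orthogonal projection gives
$$f=\sum_i\zeta_i\phi_i+f^\perp. \tag{4}$$
Here $\zeta$ is a Gaussian vector independent of $f^\perp$, and its covariance is the inverse of the Gram matrix of the $\phi_i$.

**Lemma 1.** *If $\mu,\mu'$ are winners for utilities $u,u'$ and the same $c$, then*
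$$(\mu-\mu')(u-u')\ge0. \tag{5}$$
*In model (1), the winner is almost surely unique.*

*Proof.* Adding $c(\mu',\mu)+\mu'(u)-\mu(u)\le0$ and $c(\mu,\mu')+\mu(u')-\mu'(u')\le0$ gives (5).

Let $\phi$ be a real trigonometric monomial. Write $f=\zeta\phi+f^\perp$ and fix $f^\perp$. For each $\zeta$, the values $\mu(\phi)$ over all winners form an interval. By (5), these intervals have disjoint interiors, so only countably many are not points. Thus almost surely all winners have the same Fourier coefficients. ∎

The set of winners has a closed graph as a function of $u$, and lies in a weakly compact set. So uniqueness is a Borel event, on which the winner depends continuously on $u$.

### B Proofs of Theorems 1(a) and 2(a)

An *$n$-cube* is a half-open dyadic cube of side $2^{-n}$. Fix $\eta\in(0,1)$ and put $s=(\nu-r)_+$. Set $\gamma=2s+3\eta$ for Theorem 1(a), and $\gamma=s+(r+d+2)\eta$ for Theorem 2(a). It suffices to prove $\overline{\dim}_BS\le\gamma$. For a large integer $i$, let
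$$n=i^2,\qquad n'=(i-1)^2,\qquad\varepsilon=2^{-(\nu+\eta)n},\qquad T=T_i=\lceil2^{\gamma n}\rceil .$$
Note that $n-n'\le2\sqrt n$. In this section constants may depend on the model and on $\eta$, but not on $i$, $J$ or $U$.

**Lemma 2.** *For all large $i$ and every union $U$ of $J\ge1$ distinct $n'$-cubes, there is a deterministic set $\mathcal W_U$ of bounded functions with $\log|\mathcal W_U|\le Cn^2(J+T)$ and the following property. For every probability measure $\mu$ on $U$, some $w\in\mathcal W_U$ satisfies $|c(\cdot,\mu)-w|\le\varepsilon$ on all but at most $T$ of the $n$-cubes in $U$.*

*Proof for $c$ of order $r$.* Let $\mathcal A$ index the wavelets of level at most $n'$ whose support meets $U$. Then $|\mathcal A|\le CnJ$. On $U\times U$,
$$c(x,y)=\sum_{I\in\mathcal A}\psi_I(x)a_I(y)+\sum_{I\in\mathcal A}b_I(x)\psi_I(y)+R(x,y),$$
where $R$ collects the terms with both levels above $n'$. By (W1), we have $|a_I|,|b_I|\le C$ and $|R|\le C2^{-rn'}$. Also, $R$ is Hölder continuous with exponent and constant independent of $n$.

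Integrate in $y$ against $\mu$. Round the $2|\mathcal A|$ numbers $\mu(a_I)$ and $\mu(\psi_I)$ to precision $2^{-Cn}$. This approximates the two sums to within $\varepsilon/2$, with at most $e^{Cn^2J}$ possible results.

For the remainder, draw $y_1,\dots,y_T$ independently from $\mu$. Apply Hoeffding's inequality and a union bound over $x$ in a grid of mesh $2^{-Cn}$, and then move each $y_t$ to this grid. This gives grid points with
$$\sup_x\Big|R(x,\mu)-\frac1T\sum_tR(x,y_t)\Big|\le C2^{-rn'}\sqrt{n/T}+\frac\varepsilon4 .$$
The right side is at most $\varepsilon/2$ for large $i$, since $r+\gamma/2\ge\nu+3\eta/2$. There are at most $e^{CnT}$ choices of grid points. No cube needs to be discarded.

*Proof for local $c$.* Let $j_0=\lfloor(1-\eta)n\rfloor$. The derivatives of order $q$ of $\sum_{j\le j_0}c^{(j)}(\cdot,\mu)$ are bounded by $C_q2^{qj_0}$. On each $n'$-cube, this function is therefore within $C_q2^{-q(n'-j_0)}$ of a polynomial of degree less than $q$. For a large fixed $q$, this error is at most $\varepsilon/4$. Rounding the coefficients gives approximations to within $\varepsilon/2$ from a set of size $e^{CnJ}$.

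For the remaining terms, summing the decay bound in Definition 3 over all $n$-cubes $Q$ gives
$$\sum_Q\sup_Q\Big|\sum_{j>j_0}c^{(j)}(\cdot,\mu)\Big|\le C2^{-rj_0}2^{d(n-j_0)} .$$
So the supremum exceeds $\varepsilon/2$ on at most $C2^{(\nu-r+(r+d+1)\eta)n}\le T$ cubes. ∎

**Lemma 3.** *Fix a bounded function $w$ and $n$-cubes $Q_1,\dots,Q_M$ which meet $\mathcal X$ and have disjoint closures. Put $Y_j=\sup_{Q_j\cap\mathcal X}(w+u)$. Then*
$$\mathbb P\big(|Y_j-Y_M|\le2\varepsilon\text{ for all }j\big)\le(C2^{-\eta n})^{M-1}.$$

*Proof.* Take rescaled copies $\phi_j$ of one smooth bump, with $\phi_j=1$ on $Q_j$ and disjoint supports. For integers $t\ge0$ we have $\|\sum z_j\phi_j\|_{H^t}^2\le C2^{(2t-d)n}|z|^2$. By interpolation, the same holds for $t=\nu+d/2$.

Apply (4) to $\phi_1,\dots,\phi_{M-1}$. The Gram matrix has norm at most $C4^{\nu n}$, so the density of $\zeta$ is at most $(C2^{\nu n})^{M-1}$. Given $f^\perp$, the variable $Y_M$ is fixed, and $Y_j$ is $\sigma\zeta_j$ plus a constant for $j<M$. The event confines $\zeta$ to a cube of side $4\varepsilon/\sigma$. ∎

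**Completion of the proof.** For $J\ge1$, let $M=n^2(J+T)$. Let $E_{i,J}$ be the event that the event in Lemma 3 occurs for some union $U$ of $J$ $n'$-cubes, some $w\in\mathcal W_U$, and some $M$ cubes in $U$ satisfying the hypotheses of that lemma.

There are at most $2^{dnJ}$ sets $U$. Since $M\ge J$, each contains at most
$$\binom{J2^{d(n-n')}}{M}\le\big(e2^{2d\sqrt n}\big)^M$$
families of cubes. For large $i$, uniformly in $J$, we obtain
$$\mathbb P(E_{i,J})\le2^{dnJ}e^{CM}\big(e2^{2d\sqrt n}\big)^M(C2^{-\eta n})^{M-1}\le2^{-M}.$$
These bounds are summable over $i$ and $J$. So almost surely no $E_{i,J}$ occurs once $i$ is large.

Let $\mu$ satisfy the right side of (2), and let $N_i$ be the number of $i^2$-cubes meeting its support. Take $U$ to be the union of the $J=N_{i-1}$ such $n'$-cubes, and take $w$ from Lemma 2. On every $n$-cube $Q$ which meets the support and is not discarded, $\sup_{Q\cap\mathcal X}(w+u)$ lies within $\varepsilon$ of $\max_{\mathcal X}(c(\cdot,\mu)+u)$.

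The $n$-cubes fall into $2^d$ parity classes, and within a class their closures are disjoint. Since $E_{i,J}$ fails,
$$N_i\le T_i+2^dM\le Ci^4(N_{i-1}+T_i).$$
As $T_i$ is non-decreasing, iteration gives $N_i\le T_i\,e^{O(i\log i)}=2^{(\gamma+o(1))i^2}$. Since $(i+1)^2/i^2\to1$, we conclude that $\overline{\dim}_BS\le\gamma$. ∎

### C Proofs of Theorems 1(b) and 3(b)

We build a preference for which the condition in (2) can be solved explicitly on a Cantor set. Fix $0<D<d$, $r'>r$ and a depth $n_1\in\{1,2,\dots,\infty\}$. Constants do not depend on $n_1$ or $\sigma$.

**The set.** Let $\lambda=3^{-d/D}<1/3$. Start from $[0,1/2]^d$. Repeatedly replace each cube by $3^d$ copies scaled by $\lambda$, placed at the two ends and the middle of each axis. Generation $n$ has $3^{dn}=\lambda^{-Dn}$ cubes, at mutual distance at least $\lambda^n/C$. Fix $n_*$ with $q=3^{n_*}-1>\nu+d$. In this section, *polynomials* have degree at most $q$ in each coordinate.

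If $n_1=\infty$, let $Y$ be the limit set, which has Hausdorff dimension $D$. Otherwise, let $Y$ consist of the lower corners of the cubes of generation $n_1+n_*$. Let $m$ be the natural uniform probability measure on $Y$.

For a cube $Q$ of generation $n\le n_1$, a fixed dilate $Q^*$ of it, and a polynomial $P$,
$$\sup_{Q^*}|P|^2\le C\,3^{dn}\int_QP^2\,dm. \tag{6}$$
Indeed, the lower corners of the descendants of $Q$ in generation $n+n_*$ form a product grid with $q+1$ nodes per axis. The normalised measure $m|_Q$ is a mixture of uniform measures on translates of this grid. Lagrange interpolation on each translate gives (6).

**The basis.** Let $V_n\subseteq L^2(m)$ consist of the functions which are polynomial on each cube of generation $n$. For $n\le n_1$, its dimension is $3^{d(n+n_*)}$, which is odd, and the union of these spaces is dense. Put $W_0=V_1\ominus\mathbb R1$, and $W_n=V_{n+1}\ominus V_n$ for $1\le n<n_1$.

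Each $W_n$ splits over the cubes of generation $n$ into spaces of equal, bounded and even dimension. Choose an orthogonal basis $(e_i)_{i\in\mathcal E_n}$ adapted to this splitting, with $m(e_i^2)=3^{-dn}$. Using (6) and smooth cut-offs around the cubes of generation $n+1$, extend the $e_i$ to $\mathbb T^d$ so that $|\partial^\beta e_i|\le C_\beta\lambda^{-n|\beta|}$ and the supports within a generation have bounded overlap.

For a function $\phi$, write $\hat\phi_n=(3^{dn}m(\phi e_i))_{i\in\mathcal E_n}$. On a cube $Q$ of generation $n$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give
$$\inf_P\|\phi-P\|_{L^\infty(Q)}\le C\lambda^{\nu n}|\phi|_{H^{\nu+d/2}(Q)}.$$
For $n\ge1$, the $e_i$ are orthogonal to polynomials. Summing squares over the disjoint cubes gives $|\hat\phi_n|\le C\lambda^{\nu n}\|\phi\|_{H^{\nu+d/2}}$, which also holds for $n=0$ by Sobolev embedding. By RKHS duality,
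$$\operatorname{Var}\langle z,\hat f_n\rangle\le C\lambda^{2\nu n}|z|^2\qquad\text{for all }z. \tag{7}$$

**The preference.** The Hartley matrix of order $M$ has entries $\cos(2\pi jl/M)+\sin(2\pi jl/M)$. It is symmetric and its square is $M\,\mathrm{Id}$. Let $H_n$ be the Kronecker product of this matrix, for $M=3^{dn}$, with a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so that $H_n$ is indexed by $\mathcal E_n$. Then $H_n$ is skew-symmetric, has bounded entries, and satisfies $H_n^2=-3^{dn}\mathrm{Id}$. Define
$$c(x,y)=\sum_{n<n_1}\lambda^{r'n}\sum_{i,j\in\mathcal E_n}(H_n)_{ij}\,e_i(x)e_j(y).$$
The derivative bounds give $\|c\|_{C^\alpha}\le C_\alpha$ for every $\alpha<r'$.

**The winner.** Put $b_n=\sigma\lambda^{-r'n}H_n\hat f_n$. The rows of $H_n$ have norm $\lambda^{-Dn/2}$. So (7) and the Gaussian maximal inequality give
$$\mathbb E\sum_{n<n_1}\|b_n\|_\infty\le C\Delta,\qquad\Delta:=\sigma\sum_{n<n_1}\sqrt{n+1}\;\lambda^{(\nu-r'-D/2)n}.$$
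With probability at least $1-C\Delta$, the series $1+\sum_n\sum_i(b_n)_ie_i$ converges uniformly and is at least $1/2$. It is then the density, with respect to $m$, of a probability measure $\mu$ with support $Y$.

The vector of coefficients of $c(\cdot,\mu)$ in generation $n$ is
$$\lambda^{r'n}3^{-dn}H_nb_n=-\sigma\hat f_n .$$
Hence the continuous function $F=c(\cdot,\mu)+\sigma f-\sigma m(f)$ vanishes in $L^2(m)$, and so vanishes on $Y$. By (2), $\mu$ is a winner for $\mathcal X=Y$ and $h=0$.

**Proof of Theorem 3(b).** Choose $D$ close to $d$ and $r'$ close to $r$, so that $D/(r'-\nu+D/2)>\kappa'$. Let $n_1$ be the least positive integer with $\lambda^{-Dn_1}\ge\sigma^{-\kappa'}$. Then $|Y|\ge\sigma^{-\kappa'}$, and $\Delta\to0$ as $\sigma\to0$. Take $\mathcal X_\sigma=Y$ and use Lemma 1. ∎

**Proof of Theorem 1(b).** Take $n_1=\infty$ and $r<\alpha<r'<\nu-D/2$, with $\alpha$ not an integer. Then $\Delta\le C\sigma$. Outside a further event of probability at most $C\sigma$, we have $\sigma\|f\|_{C^\alpha}\le1$, and so $\|F\|_{C^\alpha}\le C$. It remains to choose $h$ so that no item outside $Y$ beats $\mu$.

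Let $x$ be at distance $\rho>0$ from $Y$, with nearest point $y$. Choose a cube $Q\ni y$ of the construction with side comparable to $\rho$. The Taylor polynomial $P$ of $F$ at $y$ satisfies $|F-P|\le C\rho^\alpha$ on a fixed dilate of $Q$ containing $x$. Since $F=0$ on $Y$, (6) gives $|P(x)|\le C\rho^\alpha$. Thus $|F|\le C\operatorname{dist}(\cdot,Y)^\alpha$.

Take smooth functions $0\le\chi_n\le1$ which equal $1$ on $Y$, vanish at distance at least $\lambda^n$ from $Y$, and satisfy $|\partial^\beta\chi_n|\le C_\beta\lambda^{-n|\beta|}$. Set
$$h=-A\sum_{n\ge0}\lambda^{\alpha n}(1-\chi_n).$$
Then $h\in C^r$, $h=0$ on $Y$, and $h\le-(A/C)\operatorname{dist}(\cdot,Y)^\alpha$. For a large deterministic $A$, we get $F+h\le0$, with equality on $Y$. By (2) and Lemma 1, $\mu$ is the winner on $\mathbb T^d$. ∎

### D Proof of Theorem 2(b)

We may assume that $\min\{1,\nu-r,2-r\}$ is positive. Let $s>0$ be smaller than this number, and choose a non-integer $\alpha$ with $r+s<\alpha<\min\{\nu,2\}$. Almost surely $u\in C^\alpha$, and the rest of the argument is deterministic.

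We compare the winner $\mu$ with its translates. For $t\in\mathbb R^d$, let $B(t)=\int(u(x+t)-u(x))\,\mu(dx)$ and
$$A(t)=\iint c_r(x+t,y)\,\mu(dx)\mu(dy)=\sum_{\omega\ne0}\frac{\omega_1|\hat\mu(\omega)|^2}{|\omega|^{d+r+1}}\sin(2\pi\omega\cdot t),$$
where $\hat\mu$ denotes Fourier coefficients. No translate beats $\mu$, so $A+B\le0$. Since $A$ is odd,
$$B(-t)\le A(t)\le-B(t).$$
By Taylor's theorem, $B(t)=\langle b,t\rangle+O(|t|^\alpha)$ for some vector $b$. Therefore
$$|A(t)+\langle b,t\rangle|\le C|t|^\alpha\qquad\text{for all }t\in\mathbb R^d. \tag{8}$$

Let $\chi\ge0$ be smooth, radial and supported in an annulus, with $\sum_{j\ge0}\chi(2^{-j}\omega)=1$ for $|\omega|\ge1$. Let $\phi$ be the odd Schwartz function with
$$\int\phi(t)\sin(2\pi\omega\cdot t)\,dt=\omega_1|\omega|^{r+s-1}\chi(\omega).$$
All moments of $\phi$ vanish, so (8) gives
$$2^{-j(r+s)}\sum_{\omega\ne0}\frac{\omega_1^2\,\chi(2^{-j}\omega)}{|\omega|^{d+2-s}}|\hat\mu(\omega)|^2=\int\phi(t)A(2^{-j}t)\,dt\le C2^{-j\alpha}.$$
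Multiplying by $2^{j(r+s)}$ and summing over $j$, we obtain
$$\sum_{\omega\ne0}\omega_1^2|\omega|^{s-d-2}|\hat\mu(\omega)|^2<\infty. \tag{9}$$

On $\mathbb R^d$, the multiplier $\omega_1^2|\omega|^{s-d-2}$ is a positive multiple of the Fourier transform of
$$\partial_1^2|z|^{2-s}=(2-s)|z|^{-s}\Big(1-s\frac{z_1^2}{|z|^2}\Big)\ge(1-s)|z|^{-s}.$$
By Poisson summation (as in Stein and Weiss, 1971, Chapter VII), the periodic kernel with these Fourier coefficients differs from that positive multiple by a bounded function on $[-1/2,1/2]^d$.

Smooth this kernel with the heat kernel and integrate it against $\mu\otimes\mu$. The result is bounded by (9), so Fatou's lemma gives
$$\iint|x-y|^{-s}\,\mu(dx)\mu(dy)<\infty.$$
Hence $\mu$ has no atoms, and $\dim_HS\ge s$ by the energy criterion (Mattila, 1995, Chapter 8). ∎

### E Proof of Theorem 3(a)

We begin with a finite problem. Let $\mathcal X$ be finite, let $e_1,\dots,e_M$ span $\mathbb R^{\mathcal X}$, and let
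$$c=\sum_{i,j}\Gamma_{ij}\,e_i\otimes e_j,\qquad u=h+\sum_i\xi_ie_i,$$
with $\Gamma$ skew-symmetric and $\xi$ standard Gaussian. Let $v_1,\dots,v_M$ be non-decreasing $C^1$ functions on $\mathbb R$. For the winner $\mu$, write $v=(v_i(\mu(e_i)))_i$ and $\theta_i=v_i'(\mu(e_i))$.

Call $i$ *active* if $e_i$ does not vanish identically on $S$. Let $\mathcal I$ be a measurably chosen set of active indices with $\theta_i>0$. Let $b$ be the number of other active indices, and put
$$\Lambda^2=\sum_{i,j\in\mathcal I}\frac{\Gamma_{ij}^2}{\theta_i\theta_j}.$$

**Lemma 4.** *For every $K\ge1$,*
$$\mathbb E\Big[K^{\,N-1-2b-K^2\Lambda^2}\exp\big(-\langle\xi,v\rangle-|v|^2/2\big)\Big]\le1.$$

*Proof.* **Non-degeneracy.** For $S\subseteq\mathcal X$, let $V$ be the space of signed measures on $S$ with total mass zero, and fix a basis of it. Let $F$ be the matrix of $\tau\mapsto(\tau(e_i))_i$ on $V$. Then $G=F^\top\Gamma F$ represents $c$ on $V$.

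Suppose a winner has support $S$, and the set of maximisers in (2) is $S'\supseteq S$. Then $u|_{S'}$ lies in the affine space of functions $\text{const}-c(\cdot,\tau)$, where $\tau$ is a signed measure on $S$ of mass one. This is a proper subspace of $\mathbb R^{S'}$ unless $S'=S$ and $G$ is invertible. Removing these finitely many proper subspaces leaves an open set $\Omega$ of values of $\xi$ with full measure.

On $\Omega$ the winner is unique, since an open segment of winners would solve a single non-singular linear system. It is locally affine in $\xi$, because the strict inequalities persist nearby. Differentiating the linear system shows that $(\mu(e_i))_i$ has derivative $-FG^{-1}F^\top$.

**Injectivity.** Let $\Psi(\xi)=\xi+v$ on $\Omega$. If $\Psi(\xi)=\Psi(\xi')$, then (5) gives
$$\sum_i\big(v_i(\mu(e_i))-v_i(\mu'(e_i))\big)\big(\mu(e_i)-\mu'(e_i)\big)\le0 .$$
Every term is non-negative, so $v$ takes the same value at $\xi$ and $\xi'$. Hence $\xi=\xi'$. A change of variables now gives
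$$\mathbb E\big[|\det D\Psi|\,e^{-\langle\xi,v\rangle-|v|^2/2}\big]\le1 .$$

**The Jacobian.** Put $\tilde F=\operatorname{diag}(\theta)^{1/2}F$ and $W=\tilde FG^{-1}\tilde F^\top$, with $W=0$ if $N=1$. The matrix $W$ is skew-symmetric. Writing $s_j(W)$ for its singular values,
$$\det D\Psi=\det(\mathrm{Id}-W)=\prod_j\big(1+s_j(W)^2\big)^{1/2}.$$
Let $B$ have entries $\Gamma_{ij}/\sqrt{\theta_i\theta_j}$ on $\mathcal I\times\mathcal I$ and zero elsewhere. The inactive rows of $F$ vanish, so $G=\tilde F^\top B\tilde F+R$ with $\operatorname{rank}R\le2b$.

At most $K^2\Lambda^2$ singular values of $B$ exceed $1/K$. So $V$ has a subspace of dimension at least $N-1-2b-K^2\Lambda^2$ on which $R\tau=0$ and $|B\tilde F\tau|\le|\tilde F\tau|/K$. For $\tau$ in this subspace, put $y=B\tilde F\tau$. Then $\tilde F^\top y=G\tau$, so the map $\tau\mapsto y$ is injective and
$$|Wy|=|\tilde F\tau|\ge K|y|.$$
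Thus $W$ has at least $N-1-2b-K^2\Lambda^2$ singular values of size $K$ or more, which proves the lemma. ∎

**Reduction to the finite problem.** Take increasing finite sets with dense union in $\mathcal X$. On each, truncate the expansion of $c$ at a level high enough for the retained wavelets to span all functions on that set, and let these levels tend to infinity.

Every weak limit point of the resulting winners is a winner of (1), so they converge almost surely to $\mu$. Support size is lower semicontinuous under weak convergence. By Fatou's lemma, it suffices to prove the bound for each finite problem with uniform constants.

By (W2), there is a fixed $a>0$ such that the covariance of $f$ dominates $a^2\sum_I4^{-\nu|I|}\psi_I\otimes\psi_I$. We split off the corresponding Gaussian series over the retained wavelets, condition on the independent remainder, and absorb that remainder in $h$. We are then in the setting of Lemma 4, with
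$$e_I=a\sigma2^{-\nu|I|}\psi_I,\qquad\Gamma_{II'}=(a\sigma)^{-2}2^{\nu(|I|+|I'|)}c_{II'}.$$

**Choice of the shift.** Let $\eta\in(0,1)$ be a small constant and let $J\ge8/\eta$. Define $n_0$ by $2^{dn_0}\le\eta J<2^{d(n_0+1)}$. Fix a smooth non-decreasing $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$. Take $v_I=0$ for $|I|<n_0$. For $|I|=n_0+\ell-1$ with $\ell\ge1$, define $v_I$ by
$$v_I(\mu(e_I))=\ell^{-3}\chi\big(\eta J\ell^{-2}\mu(\psi_I)\big).$$
Let $\mathcal I$ consist of the active $I$ with $|I|\ge n_0$ and $|\mu(\psi_I)|\le\ell^2/(\eta J)$. On $\mathcal I$ we have $\theta_I=\eta J\ell^{-5}2^{\nu|I|}/(a\sigma)$.

There are at most $C\eta J$ wavelets below level $n_0$. At each level $\sum_I|\mu(\psi_I)|\le C$, so at most $C\eta J\ell^{-2}$ indices violate the inequality defining $\mathcal I$. Hence $b\le C\eta J$, and we fix $\eta$ so that $b\le J/8$.

**Estimates on the event $E=\{J\le N<2J\}$.** On $E$, each level has at most $CJ$ active indices. Since $r>\nu$,
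$$\Lambda\le\frac{L}{a\sigma}\sum_{I\in\mathcal I}\frac{\ell^5\,2^{-(r-\nu)|I|}}{\eta J}\le C\,\frac L\sigma\,J^{-(r-\nu)/d}. \tag{10}$$

The vector $v$ vanishes at inactive indices. So on $E$ we have $|v|^2\le CJ$ and $\langle\xi,v\rangle\le2\sum_\ell\ell^{-3}Z_\ell$, where $Z_\ell$ is the largest sum of at most $CJ$ of the $|\xi_I|$ at level $n_0+\ell-1$.

That level has at most $CJ2^{d\ell}$ indices, and hence at most $e^{CJ\ell}$ subsets of the allowed size. Thus $\mathbb Ee^{2Z_\ell}\le e^{CJ\ell}$. Jensen's inequality gives $\mathbb Ee^{2\ell^{-3}Z_\ell}\le e^{CJ\ell^{-2}}$. The levels are independent, so
$$\mathbb E\big[1_E\,e^{\langle\xi,v\rangle+|v|^2/2}\big]\le e^{C_1J} \tag{11}$$
for a constant $C_1$.

**Conclusion.** Put $K=e^{2C_1+4}$. By (10), $K^2\Lambda^2\le J/8$ on $E$ as soon as $J\ge C(1+L/\sigma)^\kappa$. The exponent of $K$ in Lemma 4 is then at least $J/2$ on $E$. Lemma 4, (11) and the Cauchy–Schwarz inequality give
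$$\mathbb P(E)^2\le K^{-J/2}e^{C_1J}=e^{-2J}.$$
Applying this with $J,2J,4J,\dots$ and summing gives $\mathbb P(N\ge J)\le2e^{-J}$. ∎
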